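# Ground Satisfiability in Tame List Theories, and the Equality of Morphic Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We decide the satisfiability of ground (dis)equations modulo a class of recursive list definitions on which instantiation need not terminate. Recursion must be structural on one list and tail recursive modulo constructors, and the output of mutually recursive functions must not feed back into their input. Satisfiability is first-order, with injective, distinct and acyclic constructors, and without induction or exhaustiveness. The class contains length, append, reverse with an accumulator, and every map, filter and homomorphism over a finite alphabet. We show that the infinite lists built by a divergent instantiation are morphic words. We then prove that equality of morphic words is decidable, which settles the HD0L ω-equivalence problem. Finally, we show that two mutually recursive functions on one sort can make satisfiability undecidable.

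## 1 Introduction

An SMT solver handles a recursive definition by adding ground instances of it. If the instances become contradictory, the input is unsatisfiable. A complete method can also report satisfiability once it runs out of instances. Han and Lynch [10] give a method of this kind for a non-ground theory $NG$ and a changing ground theory $G$, with a test that detects cyclic lists. They ask which theories saturate finitely, and suggest constructor theories.

Their own theory LLA, of lists with length and append, does not always saturate.

**Example 1.** Take $app(cons(X,Y),Z)\approx cons(X,app(Y,Z))$ and
$$G=\{c\approx cons(e,app(c,d))\}.$$
Put $c_0=c$ and $c_{n+1}=app(c_n,d)$. Instantiation derives $c_n\approx cons(e,c_{n+1})$ for every $n$. It never finds a contradiction or a cycle.

A decision procedure must therefore predict the outcome of an infinite saturation. We do this for *tame list theories*, defined in Section 2. Their recursive equations consume one letter, emit some letters, and make one call on the tail. Their other equations may use arbitrary terms over earlier functions. Mutual recursion is allowed only where the sorts prevent its output from returning to its input. Let $D$ be the axioms saying that constructors are injective, distinct and acyclic.

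**Theorem 1.** *Given a tame list theory $NG$ and a finite set $G$ of ground equations and disequations, it is decidable whether $D\cup NG\cup G$ has a first-order model.*

The set $G$ is unrestricted and may contain uninterpreted functions. It can force a list to begin with every prefix of any chosen morphic word, such as the Thue–Morse word, and it can equate two such lists. So Theorem 1 contains the following statement, which we prove first.

**Theorem 2.** *Given presentations of two morphic words, it is decidable whether the words are equal.*

This is the HD0L ω-equivalence problem. It was solved for words without a coding by Culik and Harju [4], and for primitive morphisms by Durand [7]. To our knowledge the general case was open.

The condition on mutual recursion cannot be dropped.

**Theorem 3.** *There is a list theory with one sort and two mutually recursive unary operations for which the problem of Theorem 1 is undecidable.*

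Section 2 fixes definitions, and Section 3 proves Theorem 2. Section 4 gives an inference system with a stopping test and proves Theorem 1. Section 5 proves Theorem 3. Section 6 returns to LLA, and Section 7 discusses earlier work.

## 2 Preliminaries

Variables are capital letters. For a finite or infinite word $w$, we write $w[n]$ for its prefix of length $n$.

### 2.1 List theories

There are finitely many sorts. Each has finitely many *constructor constants*, such as $nil$, and finitely many unary constructors from the sort to itself, called *letters*. We write $a_1\cdots a_nt$ for $a_1(\cdots a_n(t)\cdots)$. Other constants are *free*, and other function symbols are *operations*. A *data term* is a term without operations.

The axioms $D$ are:

- $aX\approx aY\to X\approx Y$, for each letter $a$;
- terms with different constructors at the root are unequal;
- $wX\not\approx X$, for each nonempty word $w$.

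They do not say that every element begins with a constructor.

Consider a finite set $NG$ of equations $f(p,Z_1,\dots,Z_k)\approx r$, where $f$ is an operation and $p$ is $aX$ or a constructor constant. The variables on the left are distinct and include those of $r$. No free constant occurs, and there is at most one equation for each operation and constructor.

The *call graph* has an edge from $f$ to each operation in a right side for $f$. Its strongly connected components are *classes*. The *height* of an operation is the length of a longest path from its class in the graph of classes. An equation for $f$ is *recursive* if its right side contains an operation in the class of $f$. Otherwise it is an *exit* equation.

**Definition 1.** $NG$ is a *list theory* if every recursive equation has the form
$$f(aX,Z_1,\dots,Z_k)\approx w\,g(X,t_1,\dots,t_m),$$
where $w$ is a possibly empty word and the $t_j$ are data terms.

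The operations in one class share their first argument sort and their result sort. The *flow graph* has an edge from the former sort to the latter for each class with a recursive equation. The theory is *tame* if no class with two or more operations has its edge on a cycle of the flow graph. Loops count as cycles.

In particular, every list theory without mutual recursion is tame.

**Example 2.** Let $h$ be a morphism of words, and let $a$ range over the letters. The following theory is tame.
$$\begin{aligned}
app(aX,Z)&\approx a\,app(X,Z), & app(nil,Z)&\approx Z,\\
rev(aX,Z)&\approx rev(X,aZ), & rev(nil,Z)&\approx Z,\\
hom_h(aX)&\approx h(a)\,hom_h(X), & hom_h(nil)&\approx nil.
\end{aligned}$$
Length, map and filter are instances of $hom_h$.

### 2.2 Morphic words

A *presentation* consists of a non-erasing endomorphism $\sigma$ of $A^*$, a letter $a$ with $\sigma(a)=aw$ and $w\ne\varepsilon$, and a letter-to-letter morphism $\tau$. Here $A$ is finite. The presentation defines the fixed point
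$$s=\sigma^\omega(a)=a\,w\,\sigma(w)\,\sigma^2(w)\cdots$$
and the *morphic word* $\tau(s)$. We use two known results.

**Fact 1** (Cobham, Dekking; see [5] and [2, Chapter 7], and [8] for the effective removal of erasing). *Let $\sigma$ be any endomorphism with $\sigma(a)=aw$ and $\sigma^k(w)\neq\varepsilon$ for all $k$. Let $T$ be a deterministic finite transducer whose transitions read a letter and write a possibly empty word. It is decidable whether $T(\sigma^\omega(a))$ is finite. If so, it can be computed. If not, it is morphic and a presentation can be computed.*

Hence adding or removing a prefix keeps a word morphic. We can also decide whether a deterministic finite automaton reading a morphic word ever enters a given state.

**Fact 2** ([16]). *If $\sigma$ is non-erasing and $v\neq\varepsilon$, then $|\sigma^k(v)|=\Theta(k^d\lambda^k)$ for some integer $d\ge0$ and real $\lambda\ge1$.*

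## 3 Equality of Morphic Words

Inequality is witnessed by a position, so we need a finite witness for equality. We will express agreement of long prefixes by identities in a free group. Hilbert's basis theorem then lets us verify infinitely many of these identities at once.

Fix presentations of $x=\tau(s)$ and $x'=\tau'(s')$. After adding a fresh start letter and deleting unused letters, we may assume that $a$ occurs only at the start of $s$ and that every letter of $A$ occurs in $s$. Put
$$\varphi_k=\tau\sigma^k,\qquad P_k=|\sigma^k(a)|,\qquad L_k=P_{k+1}-P_k=|\sigma^k(w)|.$$
Then $x=\varphi_k(s)$ for every $k$, and $L_k$ is non-decreasing. The same conventions, with primes, apply to $x'$. A presentation is *polynomial* or *exponential* according to the growth of $P_k$.

### 3.1 Comparing the growth

A word that is not ultimately periodic restricts the growth of its presentations.

**Lemma 1.** *Suppose $x=x'$ is not ultimately periodic. Then both presentations are exponential, or both are polynomial of the same degree.*

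*Proof.* Assume that the first presentation is polynomial. Call $b$ *growing* if $|\sigma^k(b)|$ is unbounded. Join each growing letter to the growing letters in its image, and take a terminal strongly connected component. No image of one of its letters contains two growing occurrences, since that would give exponential growth.

So $\sigma^m(b)=ubv$ for some $b$ and $m\geq1$, where $uv$ is nonempty and has no growing letter. The sequences $\sigma^{mj}(u)$ and $\sigma^{mj}(v)$ are ultimately periodic. Hence $x$ has arbitrarily long factors with some fixed period $p$.

Let $\chi_i=1$ if $x_i\ne x_{i+p}$, and $\chi_i=0$ otherwise. A *gap* is a factor $10^m1$ of $\chi$. Since $\chi$ has infinitely many ones and arbitrarily long blocks of zeros, gaps have unbounded length. Let $r(n)$ be the number of distinct gaps in $\chi[n]$. We claim that every presentation of $x$ satisfies
$$r(P_k)=\Theta(k).\tag{1}$$
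This proves the lemma. Indeed, (1) gives $r(n)=\Theta(n^{1/d})$ for a presentation of degree $d$, and $r(n)=\Theta(\log n)$ for an exponential one.

To prove (1), take the factors $b_0\cdots b_p$ of $s$ as new letters. Send each to the first $|\sigma(b_0)|$ factors of length $p+1$ in $\sigma(b_0\cdots b_p)$. This gives a presentation of $\chi$ with the same numbers $P_k$, for which we reuse our notation. Replace $\sigma$ by a power so that, for each $b$, the set of letters in $\sigma^j(b)$ is the same for all $j\ge1$. This does not affect (1).

Call $b$ *marked* if $\varphi_1(b)$ contains a one. Equivalently, $\sigma(b)$ contains a marked letter. A *bridge* is a factor $bvc$ of the image of a letter, where $b,c$ are marked and $v$ has no marked letter. Its $j$-th gap, for $j\geq1$, runs from the last one of $\varphi_j(b)$ to the first one of $\varphi_j(c)$ in $\varphi_j(bvc)$.

By induction on $k$, each gap in the $\varphi_k$-image of a letter either lies in some $\varphi_1(b)$ or is the $j$-th gap of a bridge, with $j<k$. There are finitely many bridges. So $r(P_k)=O(k)$, and some bridge $bvc$ has unbounded gaps.

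Let $z_j$ be the factor of $\sigma^j(bvc)$ from the last marked letter of $\sigma^j(b)$ to the first marked letter of $\sigma^j(c)$. The $j$-th gap has length $|z_j|+O(1)$. Using separate copies of the alphabet for the two end letters, the $z_j$ are iterates of a non-erasing morphism.

Unbounded iterates of such a morphism on $n$ letters get longer at least once in every $n$ steps. Otherwise every letter would enter a cycle of letters with images of length one. So the first $k$ gaps of the bridge have $\Omega(k)$ different lengths. They all occur in $\chi[P_{k+O(1)}]$, which proves (1). ∎

### 3.2 An algebraic witness

We work in the free group on the letters of $x$ and $x'$.

**Definition 2.** A pair $(k,l)$ is *$N$-aligned* if there are six distinct numbers $i_1,\dots,i_6$ and six distinct numbers $j_1,\dots,j_6$ in $\{1,\dots,N\}$ such that, for
$$g_r=\varphi_k(s[i_r])^{-1}\,\varphi'_l(s'[j_r]),$$
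the elements $g_rg_1^{-1}$ commute pairwise.

A mismatch prevents alignment at all later stages.

**Lemma 2.** *If the longest common prefix of $x$ and $x'$ has finite length $q$, and $P_k,P'_l>q$, then $(k,l)$ is not $N$-aligned.*

*Proof.* Suppose it is. Then $g_r=x[n_r]^{-1}x'[m_r]$, where the $n_r$ are distinct, the $m_r$ are distinct, and all exceed $q$. The reduced word of $g_r$ consists of $n_r-q$ inverse letters followed by $m_r-q$ positive letters.

Commuting elements of a free group lie in a cyclic subgroup. So the six distinct $g_r$ lie in a coset $\langle\rho\rangle g_1$ with $\rho\ne1$. In the Cayley tree, $\rho$ translates its axis by some distance $e\ge1$. The projections of the $g_r$ onto the axis are distinct and differ by multiples of $e$. The paths from these projections to the $g_r$ all have the same label $v$.

Let $u$ label the path from $1$ to its projection $o$. At least three of the $g_r$ project strictly to the same side of $o$. Their reduced words are $uz_rv$, where the $z_r$ are nonempty prefixes of one word $z^\omega$ with $|z|=e$. The longest $z_r$ contains $zz$.

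No positive letter precedes an inverse letter in $g_r$. So $z$ has only positive letters or only inverse letters. In the first case all inverse letters lie in $u$, and the three $n_r$ coincide. In the second case all positive letters lie in $v$, and the three $m_r$ coincide. Both cases are impossible. ∎

Equal words, on the other hand, are aligned along a path with bounded steps. An *$N$-path* is an infinite sequence of $N$-aligned pairs whose successive differences lie in $\{1,\dots,N\}^2$.

**Lemma 3.** *If $x=x'$ is not ultimately periodic, then there is an $N$-path for some $N$.*

*Proof.* Let $l(k)$ be the least $l$ with $P'_l\ge P_k$. Then $P'_{l(k)}=\Theta(P_k)$. By Fact 2, $L_k=\Theta(P_k)$ for an exponential presentation, and $L_k=\Theta(P_k^{1-1/d})$ for one of degree $d$. Lemma 1 therefore gives
$$L'_{l(k)}=\Theta(L_k),\qquad 0\le P'_{l(k)}-P_k=O(L_k).\tag{2}$$
Since $L$ and $L'$ are non-decreasing, (2) gives a constant $m$ such that $l(k+m)-l(k)$ is positive and bounded for large $k$. It remains to find one $N$ such that $(k,l(k))$ is $N$-aligned for all large $k$. We may then enlarge $N$ to bound the steps.

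Write $l=l(k)$ and $L=L_k$. We have $L\to\infty$, since otherwise $x$ is ultimately periodic. The equations $x=\varphi_k(s)=\varphi'_l(s')$ give two factorizations of $x$ into images of letters, which we call *tiles*.

Every letter $b\neq a$ occurs in some $\sigma^j(w)$. By Fact 2, its tile has length $\Theta(L)$ or $o(L)$. Call it *fast* or *slow* accordingly. Each $\sigma^j(w)$ contains a fast letter, so $s$ has infinitely many fast occurrences. By (2), the same holds for $s'$.

Choose constants $0<c<C$ such that, for large $k$, all fast tiles have length in $[cL,CL]$ and $P'_l-P_k\le CL$. Put $K=\lceil C/c\rceil+2$ and $\delta=c/(2K)$. An interval of length at most $CL$ meets at most $K$ fast tiles of either factorization.

Let $n$ be a constant, chosen below. Take $N$ so that $s[N]$ has at least $n$ fast occurrences and $s'[N]$ has at least $Kn$. For large $k$, the slow tiles of these two prefixes have total length at most $cL/2$. The first $n$ fast tiles of $s$ then lie inside $\varphi'_l(s'[N])$.

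All but at most $K$ of these tiles start at or after position $P'_l$. Each one that does shares at least $\delta L$ letters with some fast tile of $s'[N]$. A tile of $s'[N]$ serves in this way at most $K$ times. So we have at least $(n-K)/K$ overlapping pairs with no tile repeated.

The *offset* of a pair is the starting position of its second tile minus that of its first. It lies in $[-CL,CL]$. If $n$ is large enough in terms of $c$, $C$ and the alphabets, then six pairs come from the same two letters and have offsets $o_1,\dots,o_6$ within $\delta L/10$ of each other.

Let $B,B'$ be the two tile words. Let the tiles of the $r$-th pair start at $n_r$ and $m_r$, and put $g_r=x[n_r]^{-1}x[m_r]$. These elements have the form required in Definition 2. Whenever $0\le t\le|B|$ and $0\le t-o_r\le|B'|$, we have $x[n_r]B[t]=x[m_r]B'[t-o_r]$, that is,
$$g_r\,B'[t-o_r]=B[t].$$
For $r=1$, these $t$ form an interval $I$ of length at least $\delta L$. Put $h_r=g_rg_1^{-1}$ and $e_r=o_r-o_1$. Then
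$$h_r\,B[t]=B[t+e_r]\qquad\text{whenever } t,\ t+e_r\in I.$$
For an integer $t$ in the middle of $I$, we get
$$h_rh_{r'}B[t]=B[t+e_r+e_{r'}]=h_{r'}h_rB[t].$$
Hence the $h_r$ commute. ∎

### 3.3 The algorithm

**Lemma 4.** *Given $N,k,l$, it is decidable whether an $N$-path starts at $(k,l)$.*

*Proof.* Embed the free group in $SL_2(\mathbb Z)$. Let $V$ be the affine space of assignments of complex $2\times2$ matrices to the letters of the disjoint union of $A$ and $A'$. The morphisms $\varphi_k,\varphi'_l$ define an integer point $p_{k,l}\in V$. Substituting $\sigma^\alpha$ and $\sigma'^\beta$ defines a polynomial map $\Phi_{\alpha,\beta}$ with
$$\Phi_{\alpha,\beta}(p_{k,l})=p_{k+\alpha,\,l+\beta}.$$

Writing adjugates for inverses turns Definition 2 into a finite disjunction of polynomial systems. This gives a computable algebraic set $Z_0$ that contains $p_{k,l}$ exactly when $(k,l)$ is $N$-aligned. Define
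$$Z_{i+1}=Z_0\cap\bigcup_{1\le\alpha,\beta\le N}\Phi_{\alpha,\beta}^{-1}(Z_i).$$
This is a descending chain of algebraic sets with computable rational equations. By Hilbert's basis theorem, $Z_{i+1}=Z_i$ for some $i$. We can find such an $i$ because equality of algebraic sets is decidable.

Each point of this $Z_i$ lies in $Z_0$ and has a successor in $Z_i$. Conversely, the start of an $N$-path lies in every set of the chain. So it suffices to test whether $p_{k,l}\in Z_i$. ∎

*Proof of Theorem 2.* Run three searches in parallel.

1. Look for a position where $x$ and $x'$ differ.
2. Look for $u,v$ with $x=uv^\omega=x'$. Each candidate is checked by Fact 1.
3. Look for $N,k,l$ such that an $N$-path starts at $(k,l)$, using Lemma 4.

Both coordinates tend to infinity along an $N$-path. By Lemma 2, success of the third search therefore implies $x=x'$. By Lemma 3, one of the searches succeeds. ∎

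## 4 The Inference System

### 4.1 The inference rules

Fix a list theory $NG$. Innermost rewriting with its equations terminates, by induction on the height of an operation and then on the number of leading letters in its first argument.

A *round* applies the following rules, in order, to a finite set of ground (dis)equations.

| Rule | Action |
|---|---|
| Evaluate | Replace every term by its normal form under $NG$. |
| Name | Working from the inside out, replace each subterm $f(\bar t)$ headed by an operation with a fresh free constant $y$, and record the *definition* $f(\bar t)\approx y$. Identical subterms get the same name. |
| Unify | Treating free constants as variables, compute a most general unifier of the equations between data terms. Apply it everywhere and delete these equations. Fail if there is no unifier, or if a disequation now has identical sides. |

Each rule preserves satisfiability and unsatisfiability modulo $D\cup NG$. For Unify, the axioms $D$ justify decomposition, clash and the occurs check.

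A successful round produces a *state*. It consists of definitions $f(\bar t)\approx t$, where $\bar t,t$ are data terms, and disequations between distinct data terms.

### 4.2 Certificates

Let $M$ be a model of $D$ in the signature of the constructors. The *spelling* of an element is the longest word, finite or infinite, with which it begins. A *call* is an operation together with a tuple of elements. At most one equation matches a given call, and it matches in only one way.

Applying recursive equations for as long as possible gives the *trace* $c_0,c_1,\dots$ of a call. Its steps have the form $c_j\approx w_jc_{j+1}$, and its *output* is $w_0w_1\cdots$. By acyclicity, the calls in a trace are distinct.

A *partial model* is a countable $M$ with values for some calls, subject to one condition. If a call has a value and an equation matches it, then the instance of the right side is defined and has the same value.

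**Lemma 5.** *Every partial model extends to a model of $D\cup NG$.*

*Proof.* We show that any call can be given a value in a larger partial model, without assigning values to operations of greater height. We use induction on its height.

Follow the trace. If it reaches a call that already has a value, stop there. If it ends at a call that matches no equation, give that call any value. If it ends at a call that matches an exit equation, evaluate the right side from the inside out by the induction hypothesis. In these three cases, assign the earlier values backwards using $c_j\approx w_jc_{j+1}$.

Otherwise the trace is infinite and none of its calls has a value. Choose an element $d$ whose spelling begins with the output. For an infinite output $b_0b_1\cdots$, obtain $d=d_0$ by adjoining a disjoint component, freely generated subject to $d_n=b_nd_{n+1}$. This preserves $D$ and creates no new match for an old call. Give $c_j$ the value obtained by removing $w_0\cdots w_{j-1}$ from $d$.

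Treat all calls in a fair order and take the union. ∎

Let $\xi$ assign to each free constant $y$ of a state a word $\xi_y$ over the letters of its sort, either empty or infinite. If $\xi_y=b_0b_1\cdots$, introduce $y_0=y,y_1,y_2,\dots$ with $y_n=b_ny_{n+1}$. Let $M_\xi$ consist of the ground data terms modulo these relations, with an extra generator for any empty sort.

The structure $M_\xi$ is an increasing union of free term algebras. So it satisfies $D$, and distinct data terms of the state denote distinct elements.

**Definition 3.** The assignment $\xi$ is a *certificate* for a state if the traces in $M_\xi$ of the left sides of its definitions satisfy the following conditions.

- **(C1)** No trace ends at a call that matches an exit equation.
- **(C2)** For each definition $f(\bar t)\approx t$, the output is a prefix of the spelling of $t$, possibly all of it.
- **(C3)** Traces of different definitions have no call in common.

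It is *morphic* if each infinite $\xi_y$ is morphic.

**Lemma 6.** *A state with a certificate is satisfiable modulo $D\cup NG$.*

*Proof.* For each definition $f(\bar t)\approx t$, give the call $c_j$ in its trace the value $t$ with $w_0\cdots w_{j-1}$ removed. This is possible by (C2) and unambiguous by (C3). By (C1) it gives a partial model, in which the state holds. Apply Lemma 5. ∎

Morphic certificates can be checked.

**Lemma 7.** *Given a state and presentations of the infinite words $\xi_y$, it is decidable whether $\xi$ is a certificate.*

*Proof.* A deterministic finite transducer computes the operations and the output of a trace from the spelling of its first argument. By Fact 1, we can decide whether the trace is finite, and compute it if so. This decides (C1). We can also compute the output, or a presentation of it. Theorem 2 then decides (C2).

For (C3), note that two traces which meet agree from then on. So they are both finite or both infinite. If they are finite, compare their last calls.

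Infinite traces can meet only if their first arguments end in the same constant $y$. They then meet exactly when, for some $n$, their calls with first argument $y_n$ coincide. A product automaton reading $\xi_y$ decides whether their operations ever agree at the same $y_n$. If so, compute the two calls at the first such time, and the set $\Delta$ of parameter positions where they differ.

From then on both traces use the same equations. By injectivity, a new parameter $t_j$ differs between them exactly when $t_j=vZ_i$ for some word $v$ and some $i\in\Delta$. So a finite automaton can maintain $\Delta$, and we decide whether it becomes empty. ∎

### 4.3 Completeness

It remains to show that a run which never fails reaches a state with a morphic certificate. We first obtain a certificate as the limit of the run.

Consider a round applied to a state. A left side evaluated only by recursive equations becomes $w\,g(\bar t)$, with $g$ of the same height. A left side that uses an exit equation leaves only operations of smaller height. So the multiset of heights of the definitions never increases. It decreases if an exit equation is used, or if two definitions evaluate to the same call.

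After finitely many rounds, therefore, neither event happens again. In each later round, Unify solves equations $w_iy'_i\approx t_i$, where the $y'_i$ are distinct fresh constants. Up to renaming, the unifier replaces each old free constant $y$ by $py$. The word $p$ is the shortest one that makes every $t_i$ ending in $y$ begin with its $w_i$. Each $y'_i$ becomes the remainder of $t_i$.

So each constant accumulates a word, and each definition accumulates an output. Choose a state $S$ in this phase so late that all words and outputs accumulated after $S$ are empty or infinite. Let $p_y^n$ be the word accumulated by $y$ in the first $n$ rounds after $S$, and let $\xi_y=\lim_n p_y^n$.

**Lemma 8.** *This $\xi$ is a certificate for $S$.*

*Proof.* Identify the constant $y$ after $n$ rounds with the element $y_{|p_y^n|}$ of $M_\xi$. This embeds the data terms of that round into $M_\xi$. Evaluate advances each definition along its trace, until the trace ends or the first argument is one of the current free constants. Every call of the trace is eventually reached.

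No exit equation is used, which gives (C1). Unify always succeeds, which gives (C2). If two traces met, they would stop at the same call in every sufficiently late round. This does not happen, which gives (C3). ∎

Tameness is needed only in the next lemma.

**Lemma 9.** *If $NG$ is tame, then $\xi$ is morphic.*

*Proof.* Form a graph on the constants $y$ with $\xi_y$ infinite. Each definition $f(vy,\dots)\approx uz$ of $S$ with infinite output gives an edge from $y$ to $z$. Every vertex has an incoming edge, since only nonempty outputs extend a constant. By Fact 1, if $\xi_y$ is morphic then so is $\xi_z$. It therefore suffices to treat one vertex in each strongly connected component $C$ that has no edge entering from outside.

Every edge of $C$ lies on a cycle, and this cycle gives a closed walk in the flow graph. By tameness, the class of $f$ is a singleton. So the output is computed by a morphism $h$, and the edge gives an equation
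$$u\,\xi_z=h(v\,\xi_y).\tag{3}$$

These equations have only one solution in infinite words on $C$. Indeed, $p_z^{n+1}$ is the longest of $p_z^n$ and those words $u^{-1}h(vp_y^n)$ that are defined, taken over the edges into $z$. By induction, every solution has the words $p_z^n$ as prefixes.

For a path $\pi$, let $F_\pi$ be the composition of the maps $p\mapsto u^{-1}h(vp)$ along it, and let $h_\pi$ be the composition of the morphisms. The map $F_\pi$ sends all long enough prefixes of its source word to prefixes of its target word, with lengths tending to infinity. Where $F_\pi(p)$ is defined,
$$F_\pi(pq)=F_\pi(p)\,h_\pi(q).$$
Let $\ell_\pi(n)$ be the length of the image of the prefix of length $n$. Fix $y\in C$ and put $\zeta=\xi_y$.

*Claim. If $\gamma$ is a closed path at $y$, then $\zeta$ is morphic or $\ell_\gamma(n)-n$ is bounded.*

Put $h=h_\gamma$. Call a letter *mortal* if some power of $h$ erases it. Let $\iota(n)$ count the occurrences of immortal letters in $\zeta[n]$. The image of an immortal letter contains an immortal letter. So $\iota(\ell_\gamma(n))-\iota(n)$ is non-decreasing in $n$.

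If this number is ever positive, then $F_\gamma(\zeta[n])=\zeta[n]\,q$, where $q$ contains an immortal letter. Iterating gives
$$\zeta=\zeta[n]\,q\,h(q)\,h^2(q)\cdots,$$
which is morphic by Fact 1.

Otherwise the number is bounded. Choose $m$ so that $h^m$ erases all mortal letters. Then $h^m(\zeta)$ is a product of words of bounded length, each containing an immortal letter. It shares an infinite suffix with $\zeta$. So blocks of mortal letters in $\zeta$ have bounded length, and $\ell_\gamma(n)-n$ is bounded. This proves the claim.

We may now assume that the second alternative holds for every closed path. For each $z\in C$, choose a path $\alpha_z$ from $y$ to $z$, with $\alpha_y$ empty. For an edge $e$ from $z$ to $z'$, consider the path $\pi$ consisting of $\alpha_z$ followed by $e$, and the path $\pi'=\alpha_{z'}$.

Let $\beta$ be a path from $z'$ back to $y$. For some $K$, both $\ell_\beta(\ell_\pi(n))$ and $\ell_\beta(\ell_{\pi'}(n))$ are within $K$ of $n$. Since $\ell_\beta$ is non-decreasing,
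$$\ell_{\pi'}(n)<\ell_\pi(n+2K+1)\le\ell_\pi(n)+O(1).$$
The symmetric inequality also holds. Thus $F_\pi(\zeta[n])$ and $F_{\pi'}(\zeta[n])$ are prefixes of $\xi_{z'}$ whose lengths differ by a bounded amount. Their quotient
$$o_e(n)=F_\pi(\zeta[n])^{-1}F_{\pi'}(\zeta[n])$$
is a word or the inverse of a word, and takes only finitely many values.

Choose $n<n'$ with $o_e(n)=o_e(n')$ for all edges $e$, and write $\zeta[n']=\zeta[n]\,q$. Take $n'$ so large that none of the morphisms $h_\pi,h_{\pi'}$ erases $q$. We have
$$h_\pi(q)^{-1}\,o_e(n)\,h_{\pi'}(q)=o_e(n),$$
so the quotient is the same for every word $\zeta[n]\,q^j$.

For $\eta=\zeta[n]\,q^\omega$ it follows that $F_\pi(\eta)=F_{\pi'}(\eta)$. The infinite words $F_{\alpha_z}(\eta)$ therefore solve (3). By uniqueness $\zeta=\eta$, which is ultimately periodic and hence morphic. ∎

*Proof of Theorem 1.* Run rounds starting from $G$. In parallel, enumerate presentations of candidate certificates for all states produced, and check them by Lemma 7. Answer *unsatisfiable* if a round fails, and *satisfiable* if a certificate is found.

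The first answer is correct because rounds preserve satisfiability. The second is correct by Lemma 6, since rounds also preserve unsatisfiability. If no round fails, Lemmas 8 and 9 show that a certificate is found. ∎

**Example 3.** Theorem 2 is a special case of Theorem 1. Given two presentations, let $G$ consist of
$$hom_\sigma(ac)\approx ac,\quad hom_{\sigma'}(a'c')\approx a'c',\quad hom_\tau(ac)\approx d,\quad hom_{\tau'}(a'c')\approx d.$$
In every model, $ac$ begins with each $\sigma^k(a)$, and $a'c'$ begins with each $\sigma'^k(a')$. So $d$ spells both morphic words. Conversely, if the words are equal, these spellings form a certificate.

## 5 Mutual Recursion

A *2-tag system* assigns a word $R(a)$ to each letter, and rewrites $abv$ to $vR(a)$. Cocke and Minsky [3] simulate Turing machines by such systems, using letters indexed by machine states. For a universal machine, this gives a fixed system, a letter $H$ and an effective family of start words for which it is undecidable whether $H$ ever appears. The words in these computations have length at least two until $H$ appears.

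*Proof of Theorem 3.* Take the list theory
$$\begin{aligned}
f(aX)&\approx R(a)\,g(X), & g(aX)&\approx f(X) \qquad (a\ne H),\\
f(HX)&\approx HX, & g(HX)&\approx HX.
\end{aligned}$$
For a start word $u$, let $G=\{f(uc)\approx c\}$. Let $\zeta$ consist of $u$ followed by everything that the computation appends, stopping once $H$ has appeared.

If $H$ never appears, then $\zeta=uR(\zeta_0)R(\zeta_2)R(\zeta_4)\cdots$ is infinite. Taking $\xi_c=u^{-1}\zeta$ gives a certificate. So $G$ is satisfiable by Lemma 6.

Suppose $H$ appears and $G$ has a model. By induction on the steps of the computation, $uc$ begins with $\zeta$ in this model. Write $uc=vHd$, where $v$ precedes the first $H$. Evaluation gives $c=f(uc)=oHd$, where $o$ is the output on $v$. The word $uo$ begins with $\zeta$, so $v$ is a proper prefix of $uo$. Cancelling $v$ in $vHd=uoHd$ contradicts acyclicity. ∎

## 6 Lists over an Arbitrary Element Sort

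In LLA, lists are built with a binary constructor $cons$. Give elements, lists and numbers separate sorts. Extend $D$ so that $cons$ is injective in both arguments and differs from $nil$, and no list equals one of its proper tails.

**Corollary 1.** *Let $NG$ consist of $car(cons(E,X))\approx E$ and equations whose only term of element sort is the head variable $E$ of a pattern $cons(E,X)$. Suppose the latter equations form a tame list theory when $cons(E,\cdot)$ is read as a letter. Then ground satisfiability modulo $D\cup NG$ is decidable.*

*Proof.* We may assume that $G$ has a subterm of element sort. Try each partition $\Delta$ of these subterms. Make each block $e$ a constructor constant and each $cons(e,\cdot)$ a letter, and instantiate $E$ over the blocks. The result is a tame list theory. In $G$, replace $cons(t,\cdot)$ by the letter for the block of $t$, and equate each element subterm with its block. Apply Theorem 1.

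A model of the original problem gives a model for the partition that it induces. Conversely, take a model of the new problem. Shrink its element sort to $\Delta$, and redirect all other element values of free constants and operations to a fixed block. The subterms of $G$ keep their values. The equations remain true by the restriction on their element terms. ∎

This covers sorted LLA with the axioms $D$, together with reverse and uninterpreted functions. For Example 1, write $a$ for the letter $cons(e,\cdot)$. One round gives the definition $app(ay,d)\approx y$. The assignment $\xi_y=a^\omega$, $\xi_d=\varepsilon$ is a certificate, so the procedure answers *satisfiable*.

That answer means that no contradiction follows from the axioms. It does not promise a solution in finite lists. No algorithm can decide that stronger property for all tame theories, since $hom_g(c)\approx hom_h(c)$ with $c\not\approx nil$ expresses Post's correspondence problem. A recent preprint [18] reports undecidability over finite binary words already for concatenation and length.

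## 7 Related Work and Conclusion

The question comes from Han and Lynch [10]. Their method, like those of Dross et al. [6] and Lynch and Miner [14], establishes satisfiability when instantiation halts. Suter, Dotta and Kuncak [17] decide suitable catamorphisms over finite datatypes. Murali et al. [15] prove that unfolding is complete for a first-order semantics of functional programs, and that validity in their fragment is undecidable. Jeřábek [13] decides the solvability of a Diophantine equation in Robinson's arithmetic, another theory of recursive definitions without induction. Theorem 1 decides a syntactic class of theories on all ground inputs, including those on which unfolding diverges.

For morphic words, the closest results are [4] and [7]. The use of matrices and Hilbert's basis theorem descends from the proofs of Ehrenfeucht's conjecture by Albert and Lawrence [1] and by Guba. Honkala [12] applies it to sequences of finite words that are equal term by term. Two presentations of one infinite word generally produce prefixes of different lengths, and Lemmas 2 and 3 supply identities that cover this case. Lemma 1 is in the spirit of the growth comparisons of Durand and Rigo [9]. The use of mortal letters in Lemma 9 follows the study of fixed points by Head and Lando [11].

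We have shown that, in a tame list theory, an infinite run of the inference system has a finite description that can be checked. Our algorithms are unbounded searches, and we obtain no complexity bound for either problem. Finding such bounds is a natural next step. Another is to treat functions that recurse on two lists at once.

## References

1. M. H. Albert and J. Lawrence. A proof of Ehrenfeucht's conjecture. *Theoretical Computer Science* 41, 1985.
2. J.-P. Allouche and J. Shallit. *Automatic Sequences*. Cambridge University Press, 2003.
3. J. Cocke and M. Minsky. Universality of tag systems with P = 2. *Journal of the ACM* 11, 1964.
4. K. Culik II and T. Harju. The ω-sequence equivalence problem for D0L systems is decidable. *Journal of the ACM* 31, 1984.
5. F. M. Dekking. Iteration of maps by an automaton. *Discrete Mathematics* 126, 1994.
6. C. Dross, S. Conchon, J. Kanig and A. Paskevich. Adding decision procedures to SMT solvers using axioms with triggers. *Journal of Automated Reasoning* 56, 2016.
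7. F. Durand. HD0L ω-equivalence and periodicity problems in the primitive case. *Uniform Distribution Theory* 7, 2012.
8. F. Durand. Decidability of the HD0L ultimate periodicity problem. *RAIRO Theoretical Informatics and Applications* 47, 2013.
9. F. Durand and M. Rigo. Syndeticity and independent substitutions. *Advances in Applied Mathematics* 42, 2009.
10. K. Han and C. Lynch. Dynamic E-unification. arXiv:2606.10263, 2026.
11. T. Head and B. Lando. Fixed and stationary ω-words and ω-languages. In *The Book of L*, Springer, 1986.
12. J. Honkala. A short solution for the HDT0L sequence equivalence problem. *Theoretical Computer Science* 244, 2000.
13. E. Jeřábek. Division by zero. arXiv:1604.07309, 2016.
14. C. Lynch and S. Miner. Complete trigger selection in satisfiability modulo first-order theories. arXiv:2306.09436, 2023.
15. A. Murali, L. Peña, R. Jhala and P. Madhusudan. Complete first-order reasoning for functional programs. arXiv:2605.23022, 2026.
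16. A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.
17. P. Suter, M. Dotta and V. Kuncak. Decision procedures for algebraic data types with abstractions. *POPL*, 2010.
18. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897, 2026.
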